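# A Square-Root Law for Distributed Load Balancing: Convergence of Best Responses on M/M/1 Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many distributed systems, selfish users split their job streams among shared queues and take turns re-optimizing the split. We determine, up to an absolute constant, how much spare capacity guarantees that this process converges. The model is the standard game with $n$ players and $m$ heterogeneous M/M/1 servers, in which each player best responds once per round. Let $\sigma$ be the average spare capacity per server and $\lambda_{\max}$ the largest arrival rate of a player. First, we show that if $\sigma\ge(2\sqrt n+20)\lambda_{\max}$, then the dynamics converge to the Nash equilibrium (NE) from every feasible profile, for all service rates and all orders of play within the rounds. From the usual empty or proportional start, a bound on the error halves every $O(n^2)$ rounds. We then show that the order $\sqrt n$ is optimal. For every $m\ge3$ and all sufficiently large $n$, there is a game with $\sigma\ge\sqrt n\,\lambda_{\max}/150$ in which round-robin play oscillates forever from an open set of initial profiles. Finally, we prove convergence in two cases below the threshold: when the servers have at most two distinct speeds, and when the spare capacity is extremely small.

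## 1 Introduction

The simplest way to balance load without a coordinator is to let the users take turns. Each one measures the capacity that the others leave on the servers and splits its own jobs so as to minimize its own delay. The scheme needs no prices, no step sizes, and no knowledge of the other users' demands. It is useful only if it settles.

Fardno and Etesami [1] recently proved that it settles in a model with deterministic service. Their static game has quadratic costs and an exact potential, and from a fully mixed profile it reaches a NE after one update per player. They propose random service as a direction for further work. Their best-response computation follows Grosu and Chronopoulos [2], whose servers are random: each is an M/M/1 queue, and the players minimize steady-state delay. The potential of [1] does not apply to that game. Convergence was observed experimentally in [2], and its proof for more than two players was left open.

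We show that convergence in the M/M/1 game obeys a square-root law. Spare capacity of order $\sqrt n\,\lambda_{\max}$ per server is always enough, and no smaller order is enough for all games. For a fixed number of servers and players of comparable size, the guarantee therefore extends to utilization $1-\Theta(n^{-1/2})$ and no further.

The reason is a cancellation. An M/M/1 best response minimizes a convex potential up to an error that is only *quadratic* in $\lambda_{\max}/\sigma$. One round of play dissipates enough of the potential to absorb relative errors of order $1/n$. The two effects balance when $\sigma$ is of order $\sqrt n\,\lambda_{\max}$.

### 1.1 Related Work

Orda, Rom and Shimkin [3] proved that routing games on parallel links, including the one studied here, have a unique NE. They also proved that best responses converge for two players on two links. Altman et al. [4] treated many players on two links with linear costs, and Mertzios [5] treated two players on more links. Brun, Prabhu and Seregina [6] used the joint spectral radius to prove convergence for two players, and for any number of players with linear delays. They conjectured that their criterion holds for general convex delays and any number of players and links. For M/M/1 delays, our results show that convergence needs a condition on the load, and they identify its order.

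With two servers the aggregate load is a scalar, and best-response potentials are available from Kukushkin [7], Dubey et al. [8] and Jensen [9]. We borrow their idea of adding one private term per player to a function of the aggregate. With three or more servers the aggregate is a vector, and their construction does not apply. We are not aware of a published convergence theorem for cyclic best responses with arbitrarily many players and heterogeneous M/M/1 servers.

More recently, Ghosh [10] studied continuous-time best-response dynamics. That work proves convergence on parallel links in several cases and, for player-specific delays, obtains attracting periodic orbits from Hopf bifurcations. As it points out, convergence in continuous time does not imply convergence when players take turns. Our lower bound uses the discrete-time form of the same bifurcation. Centralized algorithms for computing the NE appear in [11].

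Our rate proof follows the error-bound method of Luo and Tseng [12], and its main step is a bound that does not depend on $m$. Lemma 2 resembles the $\ell_1$ estimate for monotone difference schemes [13]. The scaling recalls square-root staffing [14], although here it comes from strategic adjustment and not from random fluctuations.

### 1.2 Contributions

The results concern dynamics in which every player best responds exactly once per round.

- **Global Convergence:** If $\sigma\ge(2\sqrt n+20)\lambda_{\max}$, the dynamics converge to the NE from every feasible profile, even if the order changes between rounds. From any sorted profile (Definition 1), including both starts used in [2], the error after $t$ rounds is at most $2m\sigma e^{-t/(6n^2)}$ (Theorem 1).
- **Matching Lower Bound:** For every $m\ge3$ and all large $n$, some game with $\sigma\ge\sqrt n\,\lambda_{\max}/150$ has, under a fixed cyclic order, an attracting closed curve that avoids the NE (Theorem 2).
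- **Convergence Below the Threshold:** The dynamics converge at every stable load if there are at most two distinct service rates. They also converge when $\sigma$ is below an explicit bound of order $\lambda_{\min}/n^2$, whose constant depends on the servers (Theorem 3).

In summary, for $m\ge3$ the spare capacity per server that guarantees convergence is $\Theta(\sqrt n\,\lambda_{\max})$, with constants independent of $m$.

### 1.3 Organization and Notations

Section 2 defines the game and the dynamics. Section 3 proves convergence above the threshold, and Section 4 describes what happens below it. Section 5 concludes, and the Appendix contains the two longer proofs. We write $[n]=\{1,\dots,n\}$, $a^+=\max\{a,0\}$, and $|\cdot|$ for the Euclidean norm. Scalar functions act on vectors coordinatewise.

| Notation | Definition |
|---|---|
| $n$, $m$ | numbers of players and servers |
| $\lambda_i$ | arrival rate of player $i$, with extremes $\lambda_{\min},\lambda_{\max}$ |
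| $\mu_j$ | service rate of server $j$ |
| $R$, $\sigma=R/m$ | total and average spare capacity |
| $x_{ij}$ | rate that player $i$ sends to server $j$ |
| $r_j(x)$ | residual capacity of server $j$ |
| $x^*$, $r^*$ | the NE and its residual capacities |

*Table 1. Main notations.*

## 2 Problem Formulation

### 2.1 The M/M/1 Load Balancing Game

There are $m\ge2$ exponential servers with rates $\mu_1\ge\dots\ge\mu_m>0$. Player $i\in[n]$ holds a Poisson stream of rate $\lambda_i>0$ and splits it at random according to an action in
$$A_i=\Big\{x_i\in\mathbb R^m_{\ge0}:\ \sum_j x_{ij}=\lambda_i\Big\}.$$

**Assumption 1.** Throughout the paper, $R:=\sum_j\mu_j-\sum_i\lambda_i>0$.

The residual capacity of server $j$ is $r_j(x)=\mu_j-\sum_ix_{ij}$, so $\sum_jr_j(x)=R$. A profile is *feasible* if $r(x)\ge0$, and the feasible profiles form a compact set. The cost of player $i$ is $\lambda_i$ times its mean response time:
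$$D_i(x)=\sum_{j:\,x_{ij}>0}\frac{x_{ij}}{r_j(x)}.$$
The cost is infinite if the player uses a server with $r_j(x)\le0$. A NE is a feasible profile at which each player minimizes its cost given the others' actions. There is exactly one NE [3], which we denote by $x^*$.

### 2.2 Best-Response Dynamics

The closed form of the best response is known from [2].

**Lemma 1.** *Let $x$ be feasible and let $c=r(x)+x_i$. Player $i$ has a unique best response $x_i'$, which is continuous in $c$. It leaves the residual capacities $r'_j=\min\{c_j,\sqrt{\tau c_j}\}$, where the threshold $\tau>0$ is determined by $\sum_j(c_j-r_j')=\lambda_i$. Equivalently,*
$$x'_{ij}=r'_j\,(r'_j/\tau-1)^+\qquad\forall j\in[m].\tag{1}$$

**Proof.** On the servers with $c_j>0$, the cost $\sum_jx_{ij}/(c_j-x_{ij})$ is strictly convex, with partial derivatives $c_j/(c_j-x_{ij})^2$. The formulas are the KKT conditions with multiplier $1/\tau$. The sum $\sum_j(c_j-\sqrt{\tau c_j})^+$ is continuous, equals $R+\lambda_i$ at $\tau=0$, and decreases strictly in $\tau$ until it vanishes. Hence $\tau$ exists, is unique, and is continuous in $c$. ∎

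> **Algorithm 1: Best-Response Dynamics**
>
> Start from a feasible profile $x^0$. In round $t=1,2,\dots$:
> - Choose any order of the players.
> - In that order, each player replaces its action by its best response to the current actions of the others.
> - Call the resulting profile $x^t$.

When the order is $1,\dots,n$ in every round, we speak of *round-robin* play. This is the algorithm of [2].

**Example 1.** Let $\mu=(18,10,1)$, $\lambda_1=11$ and $\lambda_2=3$, and suppose that $x_2=(2,1,0)$. Player 1 sees $c=(16,9,1)$. Its threshold is $\tau=4$, so it plays $(8,3,0)$ and leaves $r'=(8,6,1)$. In contrast to [1], a best response does not equalize the delays of the servers that it uses.

## 3 Theoretical Results Above the Threshold

We first show that the dynamics sort the servers, whatever the load. We then prove an error bound for sorted profiles and combine it with an approximate potential.

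**Definition 1.** A feasible profile $x$ is *sorted* if $r_j(x)$ and every $x_{ij}$ are nonincreasing in $j$.

In Lemma 1, both $r_j'$ and $x'_{ij}$ are nondecreasing functions of $c_j$. Best responses therefore preserve sortedness. For the same reason, a sorted profile results when the players enter an empty system one at a time and best respond. The proportional profile $x_{ij}=\lambda_i\mu_j/\sum_k\mu_k$ is also sorted. These are the two starts used in [2].

**Lemma 2.** *Let $a_0,a_1,\dots,a_n$ be real numbers with sum at most zero. Suppose that a move of player $i$ changes only $a_0$ and $a_i$, preserves $a_0+a_i$, and leaves $a_i$ equal to a nonnegative multiple of $a_0$. Then $\Psi=\sum_{i=0}^na_i^+$ never increases. If $\Psi>0$, it decreases strictly within two rounds.*

**Proof.** A move replaces $a_0^++a_i^+$ by $(a_0+a_i)^+$. This is a strict decrease if $a_0a_i<0$ before the move, and no change otherwise.

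Suppose that $\Psi>0$ stays constant for two rounds. Either $a_0>0$ initially, or some $a_i>0$ and then $a_0>0$ after the first move of player $i$. Once $a_0>0$, every mover must have $a_i\ge0$, and its move ends with $a_0>0$ and $a_i\ge0$. After the second round the total is positive, a contradiction. ∎

**Lemma 3.** *Let $\Omega$ be the set of limit points of a trajectory $(x^t)$ of Algorithm 1. Every point of $\Omega$ is obtained from a point of $\Omega$ by one round. Moreover, if $x\in\Omega$ and $\mu_j\ge\mu_k$, then $r_j(x)\ge r_k(x)$ and $x_{ij}\ge x_{ik}$ for all $i$. In particular, $x^*$ and all points of $\Omega$ are sorted.*

**Proof.** There are finitely many orders, and each defines a continuous map on a compact set. Passing to subsequences shows that every point of $\Omega$ has a predecessor and a successor in $\Omega$.

Put $a_0=r_k-r_j$ and $a_i=x_{ik}-x_{ij}$. These numbers sum to $\mu_k-\mu_j\le0$, and by (1) they satisfy the hypothesis of Lemma 2. Thus $\Psi(x^t)$ converges, and $\Psi$ is constant on $\Omega$. Applying Lemma 2 to two successive rounds within $\Omega$ shows that the constant is zero. The claim about $x^*$ follows from the constant trajectory. ∎

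For the rest of this section we impose the square-root condition.

**Assumption 2.** $\sigma\ge(2\sqrt n+20)\lambda_{\max}$.

Let $\underline r=\sigma-\lambda_{\max}$ and $\delta=\lambda_{\max}/\underline r$. Then
$$\delta\le\tfrac1{20},\qquad n\delta^2\le\tfrac14.\tag{2}$$
For scalars $r,y\ge0$, define
$$h(r,y)=\frac{y^2}{\max\{r,\underline r\}+y}.$$
Differentiation gives
$$|h(r,y)-h(\tilde r,y)|\le\frac{y^2}{\underline r^2}|r-\tilde r|,\qquad 0\le\frac{\partial h}{\partial y}\le\frac{2y}{\underline r}.\tag{3}$$
We also use the following orthonormal basis of the zero-sum vectors in $\mathbb R^m$:
$$\psi_k=\frac{(1,\dots,1,-k,0,\dots,0)}{\sqrt{k(k+1)}},\qquad k\in[m-1],$$
where the entry $1$ appears $k$ times.

The next lemma writes a best response as a perturbed water-filling step. On sorted vectors, water-filling acts on each coordinate $\psi_k$ separately.

**Lemma 4.** *Under Assumption 2, suppose that $x_i$ is a best response that leaves the residual vector $r$, and let $v=r+h(r,x_i)$. Then $x_i$ is the Euclidean projection of $v$ onto $A_i$. If $r$ is nonincreasing, then also*
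$$\langle\psi_k,x_i\rangle=\min\Big\{\langle\psi_k,v\rangle,\ \frac{\lambda_i}{\sqrt{k(k+1)}}\Big\}\qquad\forall k\in[m-1].\tag{4}$$

**Proof.** By (1), $r_j\le\tau$ if $x_{ij}=0$. If $x_{ij}>0$, then $r_j>\tau$ and
$$\tau=\frac{r_j^2}{r_j+x_{ij}}=r_j-x_{ij}+\frac{x_{ij}^2}{r_j+x_{ij}}.$$
In both cases $\tau\ge r_j-x_{ij}$. Some $r_j$ is at least $\sigma$, so $\tau\ge\underline r$. Hence $r_j>\underline r$ on every used server, and the last fraction equals $h(r_j,x_{ij})$. It follows that $x_{ij}=(v_j-\tau)^+$ for all $j$, which characterizes the projection onto $A_i$.

We have $v_j=r_j$ when $r_j\le\tau$, and $v_j=\tau+x_{ij}$ otherwise. So $v$ is nonincreasing whenever $r$ is. If $v_{k+1}\ge\tau$, then
$$\sum_{j\le k}(v_j-v_{k+1})=\sum_{j\le k}(x_{ij}-x_{i,k+1})\le\lambda_i.$$
If $v_{k+1}<\tau$, the middle sum equals $\lambda_i$ and is at most the left sum. This proves (4). ∎

Consider one round from $x$ to $y$, and label the players in their order of play. Let $r^0=r(x)$, and let $r^i$ be the residual vector after the move of player $i$. Define
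$$\Delta_i=y_i-x_i=r^{i-1}-r^i,\qquad L=\sum_{i}|\Delta_i|,\qquad P=\max_{i\in[n]}|r^i-r^*|.$$
By Lemma 4, $y_i$ and $x_i^*$ are the projections onto $A_i$ of
$$v^i=r^i+h(r^i,y_i)\qquad\text{and}\qquad v^{*i}=r^*+h(r^*,x_i^*).$$

**Lemma 5.** *Under Assumption 2, if $x$ is sorted, then $|y_i-x_i^*|\le1.12P$ for all $i$, and $P\le\frac43L$.*

**Proof.** Let $\epsilon^i=h(r^i,y_i)-h(r^*,x^*_i)$, so that $v^i-v^{*i}=r^i-r^*+\epsilon^i$. By (3),
$$|\epsilon^i_j|\le\frac{y_{ij}^2}{\underline r^2}|r^i_j-r_j^*|+\frac{y_{ij}+x_{ij}^*}{\underline r}|y_{ij}-x^*_{ij}|.\tag{5}$$
Projections are nonexpansive, so
$$|y_i-x_i^*|\le(1+\delta^2)P+2\delta|y_i-x_i^*|.$$
With (2), this gives the first claim.

Put $w=y_i+x_i^*$. Substituting the first claim into (5) gives $|\epsilon_j^i|\le1.2Pw_j/\underline r$. The vector $w$ is nonincreasing and has sum at most $2\lambda_{\max}$, so $\sum_{j\le k}w_j+kw_{k+1}\le4\lambda_{\max}$. Therefore
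$$\eta_k:=\max_i|\langle\psi_k,\epsilon^i\rangle|\le\frac{4.8\,\delta P}{\sqrt{k(k+1)}},\qquad\Big(\sum_k\eta_k^2\Big)^{1/2}\le\frac P4.$$

Both $r^n+\sum_iy_i$ and $r^*+\sum_ix_i^*$ equal $\mu$, so
$$\langle\psi_k,r^n-r^*\rangle+\sum_i\langle\psi_k,y_i-x_i^*\rangle=0.\tag{6}$$
Suppose that $\langle\psi_k,r^i-r^*\rangle>\eta_k$ for every $i\in[n]$. Then $\langle\psi_k,v^i-v^{*i}\rangle>0$ for every $i$, and by (4) every term of the sum in (6) is nonnegative. The first term of (6) is positive, which is a contradiction. In the same way, the numbers $\langle\psi_k,r^i-r^*\rangle$ cannot all be less than $-\eta_k$. Any two of them differ by at most $\sum_l|\langle\psi_k,\Delta_l\rangle|$. Hence
$$|\langle\psi_k,r^i-r^*\rangle|\le\eta_k+\sum_l|\langle\psi_k,\Delta_l\rangle|\qquad\forall i,k.$$
The vectors $r^i-r^*$ and $\Delta_l$ have zero sum. Taking Euclidean norms over $k$ and using the triangle inequality gives $P\le P/4+L$. ∎

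We can now prove the main convergence result.

**Theorem 1.** *Suppose that $\sigma\ge(2\sqrt n+20)\lambda_{\max}$. Then Algorithm 1 converges to $x^*$ from every feasible profile, for every sequence of orders. If $x^0$ is sorted, then*
$$|x^t-x^*|\le2R\,e^{-t/(6n^2)}\qquad\forall t\ge0.\tag{7}$$

**Proof.** Consider the function
$$\Phi(x)=\frac12|r(x)|^2+\sum_{i,j}\int_0^{x_{ij}}\big(w-h(r_j^*,w)\big)\,dw.$$
Its gradient with respect to $x_i$ is $\nabla_i\Phi(x)=x_i-r(x)-h(r^*,x_i)$. By (3), each integrand has slope at least $1-2\delta$ on $[0,\lambda_{\max}]$. Thus any two profiles satisfy
$$\Phi(x')\ge\Phi(x)+\langle\nabla\Phi(x),x'-x\rangle+\tfrac12|r(x')-r(x)|^2+\big(\tfrac12-\delta\big)|x'-x|^2.\tag{8}$$
We have $\nabla_i\Phi(x^*)=x_i^*-v^{*i}$, so the projection property gives $\langle\nabla\Phi(x^*),x-x^*\rangle\ge0$. Consequently,
$$G(x):=\Phi(x)-\Phi(x^*)\ge0.45\,|x-x^*|^2.\tag{9}$$

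Now take a round from a sorted profile $x$ to $y$. Let $e_i=h(r^i,y_i)-h(r^*,y_i)$. By (3) and the projection property,
$$|e_i|\le\delta^2P,\qquad\langle y_i-v^i,w-y_i\rangle\ge0\quad\forall w\in A_i.\tag{10}$$
Just after the move of player $i$, the gradient $\nabla_i\Phi$ equals $y_i-v^i+e_i$. By (8) and (10), that move lowers $\Phi$ by at least $(1-\delta)|\Delta_i|^2-\delta^2P|\Delta_i|$. We sum over $i$ and use $\sum_i|\Delta_i|^2\ge L^2/n$, Lemma 5 and (2):
$$G(x)-G(y)\ge\Big(\frac{19}{20}-\frac43n\delta^2\Big)\frac{L^2}n\ge\frac{3L^2}{5n}.\tag{11}$$

At the end of the round, $\nabla_i\Phi(y)=(y_i-v^i)+e_i+(r^i-r^n)$. Convexity, (10) and Lemma 5 give
$$G(y)\le\sum_i\langle\nabla_i\Phi(y),y_i-x_i^*\rangle\le n(\delta^2P+L)\cdot1.12P\le\tfrac32nL^2.$$
Together with (11), this yields
$$G(y)\le\Big(1+\frac2{5n^2}\Big)^{-1}G(x)\le e^{-1/(3n^2)}G(x).\tag{12}$$
On feasible profiles, $0\le\Phi\le\frac12R^2+\frac12n\lambda_{\max}^2\le\frac58R^2$. Since sortedness is preserved, (7) follows from (9) and (12).

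Finally, let $x^0$ be any feasible profile, and let $y$ maximize $G$ on the compact set $\Omega$. By Lemma 3, $y$ is obtained in one round from a sorted point of $\Omega$. Then (12) forces $G(y)=0$, so $\Omega=\{x^*\}$. ∎

**Remark 1.** Let $\varrho=\sum_i\lambda_i/\sum_j\mu_j$ be the utilization, and suppose that $\lambda_{\max}$ is at most $b$ times the average arrival rate. Assumption 2 holds whenever
$$\frac{1-\varrho}{\varrho}\ge\frac{bm(2\sqrt n+20)}{n}.$$
For fixed $b$, $m$ and $\varrho<1$, the dynamics therefore converge once there are enough players, however unequal the servers are.

## 4 Theoretical Results Below the Threshold

The proof of Theorem 1 treats the errors $e_i$ as if they pushed the system away from equilibrium. The next theorem shows that three groups of players can make them do so.

**Theorem 2.** *There is an absolute constant $n_0$ with the following property. For every $m\ge3$ and $n\ge n_0$, there is a game with $\lambda_{\max}\le16\lambda_{\min}$ and*
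$$\sigma\ge\frac{\sqrt n\,\lambda_{\max}}{150}$$
*in which the NE is unstable under round-robin play. Moreover, the round-robin trajectories from a nonempty relatively open set of feasible profiles approach an invariant closed curve that does not contain the NE.*

**Proof.** The proof is given in Appendix A.1. ∎

Theorems 1 and 2 together give the square-root law.

**Corollary 1.** *Let $c(m,n)$ be the infimum of all $c$ such that round-robin play converges from every feasible profile, in every game with $m$ servers, $n$ players and $\sigma\ge c\lambda_{\max}$. For $m\ge3$ and $n\ge n_0$,*
$$\frac{\sqrt n}{150}\le c(m,n)\le2\sqrt n+20.$$

**Remark 2.** The time scale $n^2$ in (7) does occur. With $\gamma=10^{-4}$ and $n$ large, the games of Appendix A.1 satisfy Assumption 2, and by (A.8) the linearized round has an eigenvalue of modulus $1-\Theta(n^{-2})$. A similar slowdown is known for cyclic coordinate descent [15].

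Corollary 1 is a worst-case statement. Two classes of games converge without Assumption 2.

**Theorem 3.** *Algorithm 1 converges to $x^*$ from every feasible profile, for every sequence of orders, if either*

*(a) the service rates take at most two distinct values, or*

*(b) $\displaystyle\sigma\le\frac{\lambda_{\min}}{32m^3n^2}\sqrt{\frac{\mu_m}{\mu_1}}$.*

**Proof.** We prove (a) here and (b) in Appendix A.2. Call a profile *symmetric* if every player treats servers of equal rate equally. Best responses preserve symmetry, and by Lemma 3 both $x^*$ and the points of $\Omega$ are symmetric. If all rates are equal, there is only one symmetric profile and we are done.

Otherwise, put $a_0=r_1-r_1^*$ and $a_i=x_{i1}-x_{i1}^*$. These numbers sum to zero and determine a symmetric profile. Consider a symmetric profile just after a move of player $i$ with threshold $\tau$, and let $\tau^*$ be that player's threshold at $x^*$.

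Suppose that $a_0>0$, so that $r_1>r_1^*$ and $r_m<r_m^*$. If $\tau\le\tau^*$, then (1) gives $x_{i1}\ge x_{i1}^*$. If $\tau>\tau^*$, it gives $x_{im}\le x_{im}^*$. In both cases $a_i\ge0$. Similarly, $a_0<0$ implies $a_i\le0$. If $a_0=0$, then $r=r^*$, and (1) gives $a_i=0$.

Lemma 2 therefore applies. A maximizer of $\Psi$ on $\Omega$ is reached in two rounds from a point of $\Omega$, so the maximum is zero. Hence $\Omega=\{x^*\}$. ∎

## 5 Conclusions

We showed that spare capacity of order $\sqrt n\,\lambda_{\max}$ per server makes selfish load balancing on M/M/1 servers converge, and that this order is optimal with three or more servers. Under that condition, the standard starts reach accuracy $\epsilon$ in $O(n^2\log(R/\epsilon))$ rounds.

Several questions remain. The constants in Corollary 1 are far apart, and we have not estimated $n_0$. The oscillations in Theorem 2 are small and use a fixed order, and we do not know whether the standard starts lead to them. It would also be useful to know whether a random order in each round lowers the threshold, and whether a similar law holds when the players observe the queue lengths, as in the dynamic game of [1].

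## A Omitted Proofs

### A.1 Proof of Theorem 2

We use the Neimark–Sacker theorem together with center manifold reduction [16, 17], in the following form.

> Let $F_\gamma$ be a smooth one-parameter family of maps defined near $0\in\mathbb R^d$, with $F_\gamma(0)=0$. Suppose that at $\gamma_0$ the Jacobian has simple eigenvalues $z,\bar z$ with $|z|=1$, $z^l\ne1$ for $1\le l\le5$, and $d|z|/d\gamma>0$, and that all its other eigenvalues lie in the open unit disk. In a suitable complex coordinate on a center manifold, $F_{\gamma_0}$ is
> $$\zeta\mapsto z\zeta(1+\ell|\zeta|^2)+O(|\zeta|^4).$$
> If $\operatorname{Re}\ell<0$, then for every $\gamma$ slightly above $\gamma_0$ there is an asymptotically stable invariant closed curve that avoids $0$. It shrinks to $0$ as $\gamma\downarrow\gamma_0$.

In this proof, $k$ indexes the players and $\mathrm i=\sqrt{-1}$.

**Step 1: The games.** First take $m=3$ and $n=4N$. Let $\gamma\in\Gamma=[10^{-4},26]$ and $\varepsilon=\sqrt{\gamma/N}$. All asymptotic notation refers to $N\to\infty$ and is uniform in $\gamma$ and $k$.

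The first $2N$ players have type $\mathsf a$, the next $N$ have type $\mathsf b$, and the last $N$ have type $\mathsf c$. Set
$$r^*=(1+6\varepsilon,\ 1+3\varepsilon,\ 1),\qquad\tau_{\mathsf a}=1-2\varepsilon,\quad\tau_{\mathsf b}=1+2\varepsilon,\quad\tau_{\mathsf c}=1+\varepsilon.$$
Define $x_k^*$ by (1), using $r^*$ and the threshold of the player's type. Put $\lambda_k=\sum_jx_{kj}^*$ and $\mu=r^*+\sum_kx_k^*$. By Lemma 1, $x^*$ is the NE. The three arrival rates are $15\varepsilon$, $5\varepsilon$ and $7\varepsilon$, up to $O(\varepsilon^2)$. Type $\mathsf a$ uses the servers $U=\{1,2,3\}$, and the other two types use $U=\{1,2\}$.

These supports do not change near $x^*$. There, (1) reads
$$x_{kj}=r_j^2\,\frac{\lambda_k+\sum_{l\in U}r_l}{\sum_{l\in U}r_l^2}-r_j\qquad(j\in U).$$
Let $H$ be the zero-sum plane in $\mathbb R^3$. For $r=r^*+\rho$ with $\rho\in H$, write this action as $x_k^*+\phi_k(\rho)$, and expand it with symmetric multilinear forms:
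$$\phi_k(\rho)=Q_k\rho+B_k(\rho,\rho)+C_k(\rho,\rho,\rho)+O(|\rho|^4).$$
The coefficients are rational in $\varepsilon$ and regular at $\varepsilon=0$.

In the coordinates $\xi=x-x^*\in H^n$, one round is the map $F_\gamma:\xi\mapsto\xi'$ given by
$$\rho_0=-\sum_k\xi_k,\qquad\rho_k+\phi_k(\rho_k)=\rho_{k-1}+\xi_k,\qquad\xi'_k=\phi_k(\rho_k).\tag{A.1}$$
The operators $I+Q_k$ are invertible by (F1) below, so (A.1) defines an analytic family on a full neighborhood of $0$.

Let $\mathbf e=(1,-1,0)$ and $\mathbf f=(1,1,-2)$, and let $E$ be the orthogonal projection onto $\mathbf e$. With $w_j=(r_j^*)^2$, differentiation gives, for $j,l\in U$,
$$Q_{jl}=d_j\mathbb 1_{j=l}-\frac{w_jd_l}{\sum_{j'\in U}w_{j'}},\qquad d_j=\frac{2r_j^*}\tau-1=\frac{w_j}{\tau^2}\Big(1-\Big(1-\frac\tau{r_j^*}\Big)^2\Big).$$
All other entries vanish. We record three facts.

**(F1)** As operators on $H$, and up to $O(\varepsilon^2)$,
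$$Q_{\mathsf a}=I+\varepsilon S,\qquad Q_{\mathsf b}=(1+5\varepsilon)E,\qquad Q_{\mathsf c}=(1+7\varepsilon)E.$$
Here $S$ is $\operatorname{diag}(16,10,4)$ followed by orthogonal projection onto $H$. It is symmetric, with $S\mathbf e=13\mathbf e+\mathbf f$ and $S\mathbf f=3\mathbf e+7\mathbf f$.

**(F2)** For a complex vector $y$,
$$\operatorname{Im}(\bar y^\top Qy)=\sum_{j<l}(Q_{jl}-Q_{lj})\operatorname{Im}(\bar y_jy_l),$$
and $Q_{jl}-Q_{lj}=O(\varepsilon^2)$. For types $\mathsf b$ and $\mathsf c$, only the pair $(1,2)$ contributes. Up to $O(\varepsilon^3)$, its coefficient is $\frac12(1-16)\varepsilon^2$ for type $\mathsf b$ and $\frac12(4-25)\varepsilon^2$ for type $\mathsf c$.

**(F3)** At $\varepsilon=0$, we have $B_{\mathsf a}(\rho,\rho)=\rho^2-\frac13|\rho|^2\mathbf 1$ and $B_{\mathsf b}=B_{\mathsf c}=0$. Indeed, for types $\mathsf b$ and $\mathsf c$ the formula at $\varepsilon=0$ is
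$$x_{k1}=\frac{r_1r_2(r_1-r_2)}{r_1^2+r_2^2}=\frac{r_1-r_2}2+O(|r_1-r_2|^3).$$

Define the symmetric operators $W=I+E$ and $M=S+6E$. The equation $Mp=\nu Wp$ has two solutions up to scaling:
$$\nu=10,\quad p=v:=\tfrac32\mathbf e+\tfrac12\mathbf f=(2,-1,-1);\qquad\nu=\tfrac{13}2,\quad p=v':=-\mathbf e+2\mathbf f.$$
Note that $|v|^2=6$ and $2v^\top Wv=21$, and that $B_{\mathsf a}(v,v)=v$ at $\varepsilon=0$.

**Step 2: The eigenvalue problem.** For $z\ne0$, put $u=1-1/z$ and
$$p_k=-z\sum_{l\le k}\xi_l-\sum_{l>k}\xi_l.$$
By (A.1), the equation $DF_\gamma(0)\xi=z\xi$ is equivalent to $z\xi_k=Q_kp_k$ for all $k$. Since $(z-1)\xi_k=p_{k-1}-p_k$, an eigenvector satisfies
$$(I+uQ_k)p_k=p_{k-1},\qquad p_0=p_n/z,\qquad p_n+\sum_kQ_kp_k=0.\tag{A.2}$$
We only consider $|z|\ge1$, where $\operatorname{Re}u\ge0$ and $|u|\le2$, and $z$ close to $1$. In both cases $I+uQ_k$ is invertible by (F1), so $p_n\ne0$ for an eigenvector. Define
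$$\Pi_k(z)=(I+uQ_n)^{-1}\cdots(I+uQ_k)^{-1},\qquad T(z)=z^{-1}\Pi_1(z).$$
Then $T(z)p_n=p_n$.

For $z\ne1$, the algebraic multiplicity of $z$ equals its order as a zero of $\det(I-T(z))$. To see this, note that the characteristic polynomial is a nonzero constant multiple of the determinant of $\xi\mapsto(z\xi_k-Q_kp_k)_k$. The substitution $\xi\mapsto(p_1,\dots,p_n)$ is invertible for $z\ne0,1$, and
$$u(z\xi_k-Q_kp_k)=p_{k-1}-(I+uQ_k)p_k.$$
Block elimination then leaves $\det(I-T(z))$ times a nonvanishing analytic factor.

**Step 3: Asymptotic estimates.** Let $z=e^{s/N}$ with $s$ bounded. Write $\theta=k/N$ and $K(\theta)=\min\{\theta,2\}I+(\theta-2)^+E$, so that $K(4)=2W$. We have $(I+uQ)^{-l}=e^{-slQ/N}+O(1/N)$ for $l\le2N$. By (F1), any solution of the recursion in (A.2) satisfies
$$p_k=e^{-sK(\theta)}p_0+O(\varepsilon|p_0|),\qquad\Pi_k(z)=e^{-s(2W-K(\theta))}+O(\varepsilon).\tag{A.3}$$
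Keeping the first-order terms gives
$$T(z)=e^{-s(2+12\varepsilon)E}\,e^{-2s(I+\varepsilon S)}+O(\varepsilon^2).$$
Therefore, if $s=\mathrm i\pi l(1-\chi)$ with $l$ a fixed nonzero integer and $\chi\to0$, then
$$I-T(z)=2\pi\mathrm il\,(\varepsilon M-\chi W)+O(\varepsilon^2+|\chi|^2).\tag{A.4}$$

The recursion also gives the identity
$$|p_{k-1}|^2-|p_k|^2=2\operatorname{Re}(u\,\bar p_k^\top Q_kp_k)+|u|^2|Q_kp_k|^2.\tag{A.5}$$
Suppose that $s\to\mathrm i\omega$ with $\omega>0$, and that $y\to p=\alpha\mathbf e+\beta\mathbf f$ with $\alpha,\beta$ real. We claim that
$$\begin{aligned}N\big(|y|^2-|T(z)y|^2\big)={}&(N\operatorname{Re}s+\omega^2)\big(4p^\top Wp+o(1)\big)\\&-2\gamma\alpha\beta\,(21\cos2\omega-6\cos\omega-15)+o(1).\end{aligned}\tag{A.6}$$
To prove this, run the recursion from $p_0=y/z$, so that $p_n=T(z)y$, and sum (A.5) over $k$. We have $N(|y|^2-|p_0|^2)\to0$, $Nu\to\mathrm i\omega$, and
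$$N^2\operatorname{Re}u=N\operatorname{Re}s+\omega^2/2+o(1).$$
By (A.3), both $\frac1N\sum_k\operatorname{Re}(\bar p_k^\top Q_kp_k)$ and $\frac1N\sum_k|Q_kp_k|^2$ tend to $2p^\top Wp$.

For the imaginary parts we use (F2). When $\theta\le2$, the limit of $p_k$ is a scalar multiple of a real vector, so these terms contribute $o(1)$ in total. When $\theta=2+t$, the limit is $\alpha e^{-\mathrm i\omega t}\mathbf e+\beta\mathbf f$, whose factor for the pair $(1,2)$ in (F2) is $2\alpha\beta\sin\omega t$. Since $N\varepsilon^2=\gamma$,
$$\sum_k\operatorname{Im}(\bar p_k^\top Q_kp_k)=-\gamma\alpha\beta\Big(15\int_0^1\sin\omega t\,dt+21\int_1^2\sin\omega t\,dt\Big)+o(1).$$
Multiplying by $-2N\operatorname{Im}u$ gives the second line of (A.6), and the claim follows.

The trigonometric factor in (A.6) equals $12$ at odd multiples of $\pi$ and $0$ at even multiples.

**Step 4: The spectrum.** Take $l=1$ and $\chi=\varepsilon\nu$ in (A.4). Then
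$$(2\pi\mathrm i\varepsilon)^{-2}\det(I-T(z))=\det(M-\nu W)+O(\varepsilon).\tag{A.7}$$
This holds uniformly for $|\nu-10|\le1$. It also holds for $\gamma$ in a fixed complex neighborhood of $\Gamma$, because the $Q_k$ are rational in $\varepsilon$. By Rouché's theorem, this disk contains exactly one zero $\nu_N(\gamma)$. It is simple and holomorphic in $\gamma$, and $\nu_N=10+O(\varepsilon)$.

Let $z_N=e^{s_N/N}$ be the corresponding eigenvalue. By (A.4), its vector $p_n$ can be scaled to tend to $v$. For $y=p_n$ the left side of (A.6) vanishes, and we obtain
$$N\operatorname{Re}s_N(\gamma)\to\tfrac37\gamma-\pi^2\qquad(\gamma\in\Gamma).\tag{A.8}$$
The left side is the restriction to real $\gamma$ of
$$\frac{\pi N\varepsilon}{2\mathrm i}\Big(\nu_N(\gamma)-\overline{\nu_N(\bar\gamma)}\Big),$$
which is holomorphic and uniformly bounded. By Vitali's theorem, its derivative tends to $3/7$ uniformly on $\Gamma$. So for large $N$, the eigenvalue $z_N$ crosses the unit circle outward, with positive speed, at a value $\gamma_N\to7\pi^2/3$. Since $s_N\to\mathrm i\pi$, we have $z_N^l\ne1$ for $1\le l\le5$.

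We next show that, for large $N$, no eigenvalue other than $z_N,\bar z_N$ has $|z|\ge1$. Take any sequence of eigenvalues with $|z|\ge1$, $\gamma\in\Gamma$ and $N\to\infty$. By (F1), each $Q_k$ is within $O(1/N)$ of a positive semidefinite symmetric operator. Hence (A.5) gives, for an absolute constant $C$,
$$|p_{k-1}|^2-|p_k|^2\ge|u|^2|Q_kp_k|^2-\frac{C|u|}N|p_k|^2.\tag{A.9}$$
In particular, $|p_l|=O(|p_k|)$ whenever $l\ge k$. Also $|p_k|\le2|Q_kp_k|$ for $k\le2N$. Together these give $\sum_k|p_k|^2=O(\sum_k|Q_kp_k|^2)$. Summing (A.9) and using $|p_0|\le|p_n|$, we get $u=O(1/N)$. Thus $z=e^{s/N}$ with $s$ bounded and $\operatorname{Re}s\ge0$.

Normalize $p_n$ and pass to a subsequence along which $\gamma$, $s$ and $p_n$ converge, with $s\to s_0$ and $p_n\to p\ne0$. By (A.3), $e^{-2s_0W}p=p$. Since $W$ has eigenvalues $1$ and $2$, we get $s_0=\mathrm i\omega$ with $\omega\in\frac\pi2\mathbb Z$. If $\omega=0$, the last equation of (A.2), divided by $N$, gives $Wp=0$, which is impossible. By conjugation we may assume $\omega>0$. There are two cases.

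- If $\omega$ is an odd multiple of $\pi/2$, then $p$ is parallel to $\mathbf e$.
- If $\omega=\pi l$, then (A.4) forces $\chi=O(\varepsilon)$. Along a subsequence, either $\chi/\varepsilon\to10$ and $p$ is parallel to $v$, or $\chi/\varepsilon\to13/2$ and $p$ is parallel to $v'$.

In each case we can scale $p$ to be real and apply (A.6) with left side zero. We have $\alpha\beta=0$ for $\mathbf e$ and $\alpha\beta<0$ for $v'$. So $\operatorname{Re}s\ge0$ is possible only if $p$ is parallel to $v$, $l$ is odd, and $\frac37\gamma\ge\pi^2l^2$ in the limit. Since $\gamma\le26$, this forces $l=1$. By the uniqueness of the zero of (A.7), $z=z_N$ for large $N$ in the subsequence. This proves the claim.

**Step 5: The sign of $\operatorname{Re}\ell$.** Fix $\gamma=\gamma_N$ and $z=z_N$. Let $\rho_k(\zeta)$ be the vectors in (A.1) for the round that ends at the point $\zeta$ of the center manifold. That round starts at $\zeta_-=z^{-1}\zeta(1-\ell|\zeta|^2)+O(|\zeta|^4)$. Up to $O(|\zeta|^4)$,
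$$\rho_k(\zeta)+\phi_k(\rho_k(\zeta))-\phi_k(\rho_k(\zeta_-))=\rho_{k-1}(\zeta),$$
$$\rho_0(\zeta)=\rho_n(\zeta_-),\qquad\rho_n(\zeta)+\sum_k\phi_k(\rho_k(\zeta))=0.$$
Let $p_k$, $c_k$, $q_k$ and $g_k$ be the coefficients of $\zeta$, $|\zeta|^2$, $\zeta^2$ and $\zeta|\zeta|^2$ in $\rho_k(\zeta)$. We compare these four coefficients in turn.

*Coefficient of $\zeta$.* The $p_k$ solve (A.2). Rescaling $\zeta$ does not change the sign of $\operatorname{Re}\ell$, so we may assume $p_n\to v$. Then $p_k=e^{-\mathrm i\pi K(\theta)}v+o(1)$.

*Coefficient of $|\zeta|^2$.* Since $|z|=1$, all $c_k$ equal one vector $c$, and
$$\Big(I+\sum_kQ_k\Big)c=-2\sum_kB_k(p_k,\bar p_k).$$
As $\frac1N\sum_kQ_k\to2W$, we get $c=O(1)$.

*Coefficient of $\zeta^2$.* With $u_2=1-z^{-2}$,
$$(I+u_2Q_k)q_k=q_{k-1}-u_2B_k(p_k,p_k),\qquad q_0=z^{-2}q_n.$$
By (A.3) and (F3),
$$(I-T(z^2))q_n=-u_2\sum_k\Pi_k(z^2)B_k(p_k,p_k)=-4\pi\mathrm iv+o(1).\tag{A.10}$$
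By (A.4) with $l=2$, we have $I-T(z^2)=4\pi\mathrm i\varepsilon(M-10W)+O(1/N)$. Hence $(I-T(z^2))v=O(1/N)$, and
$$\kappa_N:=Nv^\top(I-T(z^2))v$$
is bounded. By (A.6) with $\omega=2\pi$ and $\operatorname{Re}s=0$,
$$2\operatorname{Re}\kappa_N=N\big(|v|^2-|T(z^2)v|^2\big)+N|(I-T(z^2))v|^2\to168\pi^2.\tag{A.11}$$
The operator $M-10W$ is symmetric, and its kernel is spanned by $v$. In an orthonormal basis starting with $v/\sqrt6$, we therefore have
$$I-T(z^2)=\begin{pmatrix}\kappa_N/(6N)&O(\varepsilon^2)\\O(\varepsilon^2)&b\varepsilon+O(\varepsilon^2)\end{pmatrix}$$
for a constant $b\ne0$. Solving (A.10) gives $q_n=Na_Nv+o(N)$, where $a_N=-24\pi\mathrm i/\kappa_N$. The forcing terms contribute $O(1)$ to each $q_k$, so
$$q_k=Na_Ne^{-2\pi\mathrm iK(\theta)}v+o(N).$$

*Coefficient of $\zeta|\zeta|^2$.* We obtain
$$(I+uQ_k)g_k=g_{k-1}-uY_k-\ell z^{-1}Q_kp_k,\qquad g_0=z^{-1}(g_n-\ell p_n),$$
where
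$$Y_k=2B_k(q_k,\bar p_k)+2B_k(c,p_k)+3C_k(p_k,p_k,\bar p_k).$$
By (F3), $Y_k=2Na_Ne^{-\mathrm i\pi\theta}v+o(N)$ for $k\le2N$, and $Y_k=o(N)$ otherwise. Solving the recursion and using (A.3) gives
$$\begin{aligned}(I-T(z))g_n&=-\ell\Big(p_n+z^{-1}\sum_k\Pi_k(z)Q_kp_k\Big)-u\sum_k\Pi_k(z)Y_k\\&=-\ell N\big(2Wv+o(1)\big)-N\big(4\pi\mathrm ia_Nv+o(1)\big).\end{aligned}$$
The matrix $I-T(z)$ is singular, and by (A.4) it has a left null vector tending to $v^\top$. Applying this vector gives $(21+o(1))\ell=-24\pi\mathrm ia_N+o(1)$, that is,
$$\ell=-\frac{576\pi^2}{21\,\kappa_N}+o(1).$$
Since $\kappa_N$ is bounded, (A.11) shows that $\operatorname{Re}\ell<0$ for large $N$.

**Step 6: Conclusion.** Fix a large $N$ and take $\gamma$ slightly above $\gamma_N$. Then $|z_N|>1$, so the NE is unstable. The Neimark–Sacker theorem gives an asymptotically stable closed curve that avoids $x^*$ and is as close to $x^*$ as we wish. The curve lies in the image of (A.1), so it consists of feasible profiles. On the feasible profiles near it, (A.1) is the actual dynamics.

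For general $m\ge3$ and $n$, take $N=\lfloor n/4\rfloor$. Add $m-3$ servers of rate $1-3\varepsilon$. This rate is below every threshold, so no best response near $x^*$ uses them. Append $n-4N$ players of rate $\varepsilon$, and add their total rate to $\mu_1$. At $x^*$ their threshold is $(r_1^*)^2/(r_1^*+\varepsilon)>r_2^*$, so near $x^*$ they use only server 1. After one round, the local dynamics are thus those already analyzed. By continuity, the curve still attracts a relative neighborhood of itself.

Finally, $\sigma\ge1-3\varepsilon$, and
$$\sqrt n\,\lambda_{\max}\to30\sqrt{7\pi^2/3}<145.$$
Also, $\lambda_{\max}=15\varepsilon+O(\varepsilon^2)$ and $\lambda_{\min}\ge\varepsilon$. Both inequalities in the theorem therefore hold for all large $n$, independently of $m$. ∎

### A.2 Proof of Theorem 3(b)

We construct an entropy potential that cannot increase when a best response uses every server, and then we bound the effect of the other moves. Let $\beta=\frac1{2m}\sqrt{\mu_m/\mu_1}$. The hypothesis reads
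$$R\le\frac{\beta\lambda_{\min}}{16mn^2}.\tag{A.12}$$

For $w\in A_i$, define
$$\varphi_i(w)=\sup\Big\{\sum_jw_j\log\rho_j-\frac{R+\lambda_i}2\log|\rho|^2:\ \rho>0,\ \sum_j\rho_j=R\Big\}.$$
Let $b(y,t)=\frac12\big(t+\sqrt{t^2+4ty}\big)$, the positive root of $b^2=t(b+y)$. Set $\rho(w)=b(w,t)$, where $t>0$ is the unique value for which the coordinates sum to $R$. This vector is positive and continuous in $w$.

The supremum is attained at $\rho(w)$. Indeed, if $w>0$, the objective tends to $-\infty$ at the boundary, so there is an interior maximizer. At that point,
$$\frac{w_j}{\rho_j}-\frac{(R+\lambda_i)\rho_j}{|\rho|^2}$$
does not depend on $j$. Multiplying by $\rho_j$ and summing shows that the common value is $-1$. So $\rho_j^2=t(\rho_j+w_j)$ with $t=|\rho|^2/(R+\lambda_i)$, which means that $\rho=\rho(w)$. Continuity extends the conclusion to all $w\in A_i$.

It follows that
$$V(x)=\sum_i\varphi_i(x_i)+\sum_jr_j(x)\log r_j(x)$$
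is continuous, and hence bounded, on the feasible profiles.

Consider a move of player $i$ from $(x_i,r)$ to $(x_i',r')$ with threshold $\tau$, and let $\rho=\rho(x_i')=b(x_i',t)$. Write $\mathrm{KL}(r\|\rho)=\sum_jr_j\log(r_j/\rho_j)$, and recall that $\mathrm{KL}(r\|\rho)\ge|\sqrt r-\sqrt\rho|^2$ for vectors of equal sum. We use $\rho$ as a candidate in $\varphi_i(x_i)$ and note that $x_i-x_i'=r'-r$. This gives
$$V(x)-V(x')\ge\mathrm{KL}(r\|\rho)-\mathrm{KL}(r'\|\rho)\ge\tfrac12\big|\sqrt r-\sqrt{r'}\big|^2-2\,\mathrm{KL}(r'\|\rho).\tag{A.13}$$

By (1), $b(x'_{ij},\tau)=\max\{r_j',\tau\}$. Call the move *full* if $r'_j\ge\tau$ for all $j$. For a full move, $\rho=r'$ and the last term of (A.13) vanishes.

For any move, $R\le\sum_jb(x_{ij}',\tau)\le R+m\tau$. As $t$ grows, $b(y,t)/\sqrt t$ is nondecreasing and $b(y,t)/t$ is nonincreasing. Therefore $1\le\sqrt{\tau/t}\le1+m\tau/R$ and $r_j'\le(\tau/t)\rho_j$. Hence
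$$\mathrm{KL}(r'\|\rho)\le R\log(\tau/t)\le2m\tau.\tag{A.14}$$
By (1) we also have $\tau x_{ij}'\le(r_j')^2\le\tau(r_j'+x_{ij}')$. Summing over $j$ and using $R\le\lambda_i$ gives
$$\frac{R^2}{2m\lambda_i}\le\tau\le\frac{R^2}{\lambda_i}.\tag{A.15}$$

Suppose that a round contains a move that is not full. After that move, some server $j$ has $r_j<R^2/\lambda_{\min}\le\beta R/16$. After some other move of the same round, $r_j>\beta R$. Otherwise, (1) and (A.15) would give $x_{ij}\le2m\beta^2\lambda_i$ for all $i$ at the end of the round. Since $\sum_i\lambda_i<m\mu_1$ and $R\le\beta m\mu_1$, this would imply
$$\mu_j\le\beta R+2m\beta^2\sum_i\lambda_i<\frac{\mu_m}4+\frac{\mu_m}2,$$
which is impossible.

Thus $\sqrt{r_j}$ varies by at least $\frac34\sqrt{\beta R}$ during the round. By (A.12)–(A.15) and the Cauchy–Schwarz inequality, the round lowers $V$ by at least
$$\frac{9\beta R}{32n}-\frac{4mnR^2}{\lambda_{\min}}\ge\frac{\beta R}{32n}.$$
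A round of full moves does not increase $V$, and $V$ is bounded. So all moves are full from some time on. Then (A.13) shows that the sizes of the moves tend to zero. By continuity of the best responses, every limit point is a NE, and hence $x^t\to x^*$. ∎
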